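\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cI}{\mathcal I}
\newcommand{\hh}{\mathsf h}
\newcommand{\EE}{\mathbb E}

\title{Secrecy Capacity of the Gaussian Wiretap Channel with $M$ Equal-Strength Helpers for Almost All Real Gains: A Constant Gap or a Gap of Order $(\log \mathrm{SNR})^{1-1/M}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The secrecy capacity of the Gaussian wiretap channel with one helper is known within a constant gap for some ranges of link strengths. We study the real channel with $M\ge1$ helpers that share one strength at the receiver and one at the eavesdropper. We give a closed-form piecewise linear approximation of the secrecy capacity, valid for all values of the four strengths, and determine the order of its error for almost all fine channel gains. When the strengths, measured in bit-levels, grow in fixed integer proportions, there are two cases. Outside an explicit cone the error is bounded. Inside the cone the capacity lies below the approximation by $\Theta((\log\mathrm{SNR})^{1-1/M})$. For one helper the cone is empty and a single constant serves for all strengths. For two or more helpers the cone has nonempty interior, so no piecewise linear formula is accurate within a constant. The converse rests on an entropy inequality for dilations by values of integer polynomials.
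\end{abstract}

\section{Introduction}

Wyner \cite{Wyner} and Csisz\'ar and K\"orner \cite{CK} determined how fast a message can be sent while an eavesdropper learns nothing about it. On the Gaussian channel this rate stays bounded as the power grows \cite{LH}. Other transmitters can raise it by cooperative jamming \cite{TY}, and structured jamming makes it grow with the logarithm of the power \cite{HY}. Since exact capacities are rarely available for such networks, one looks for approximations of increasing precision. Secure degrees of freedom (s.d.o.f.) describe the growth when all links are equally strong. Generalized s.d.o.f.\ allow different link strengths. Constant-gap results bound the remaining error independently of the strengths. They are often guided by a deterministic model \cite{ADT}, which counts bit-levels and suggests a piecewise linear formula. For networks that need interference alignment, they may require the removal of some channel gains \cite{NM}. This paper asks how accurate a count of bit-levels can be for the wiretap channel with helpers.

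{\bf Previous work and Contributions:}
Xie and Ulukus showed that $M$ helpers give $M/(M+1)$ s.d.o.f.\ for almost all gains \cite{XU,XUblind}. Fritschek and Wunder \cite{FW,FW2} treated one helper whose signal reaches the eavesdropper as strongly as the user's. Their bounds are within a constant of each other for part of the parameter range, and differ by a multiple of $\log\mathrm{SNR}$ elsewhere. Chen and Geng \cite{CG} gave upper bounds for one helper with arbitrary strengths, found the generalized s.d.o.f.\ of the symmetric channel, and left the constant-gap question for future work.

We consider real gains and $M$ helpers of a common strength, which is no restriction for $M=1$. We compare the secrecy capacity $C$ with the explicit function $F$ of the four integer strengths in \eqref{F}. For almost all fine gains, with an exceptional set that does not depend on the strengths, we prove the following.
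\begin{itemize}
\item $|C-F|$ is bounded uniformly in the strengths if $M=1$. The same holds for every $M$ if the helpers are no stronger than the user at one of the two receivers (Theorems \ref{t1} and \ref{t2}). This covers all strengths considered in \cite{FW,CG}.
\item If the strengths grow in fixed proportions, then $F-C=\Theta((\log\mathrm{SNR})^{1-1/M})$ inside an explicit cone, and $|F-C|$ is bounded outside it (Theorems \ref{t3} and \ref{t4}, Corollary \ref{cor}).
\end{itemize}
The second statement is the main result. It gives the generalized s.d.o.f.\ together with the order of the next term. Its converse applies to all codes, and it rules out a piecewise linear constant-gap formula for every $M\ge2$.

Several tools are borrowed. The user jams along with the helpers, as in \cite{XUblind}. Monomial alignment comes from \cite{CJ,MGMK}, and the averaging in Lemma \ref{proj} is the energy method for projections \cite{Kaufman}. Theorem \ref{t2} follows the converse ideas of \cite{XU,FW,CG}. We use entropy sumset inequalities \cite{KM}, the logarithmic cost of integer dilations \cite{Bukh,WSV}, multiplication by evaluation and interpolation \cite{Toom}, and a metric theorem of Mikhailov \cite{Mikh}. The square root that appears for $M=2$ has a counterpart for sums of transcendental dilates of finite sets \cite{KL,CL}. Those results involve neither noise nor a growing block length, and we do not use them.

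{\bf Notation:}
Logarithms have base two and $x^+=\max\{x,0\}$. Entropy is $H$ and differential entropy is $\hh$. The degree of a polynomial is its largest degree in a single variable, and its height is the largest modulus of a coefficient. Unless stated otherwise, constants, including those in $O(\cdot)$, depend only on $M$ and the fine gains.

\section{System Model}

Transmitter $0$ is the user Alice, and transmitters $1,\dots,M$ are helpers. The receiver Bob and the eavesdropper Eve observe
\[
Y_1=2^{a_0}h_0X_0+2^{a}\sum_{j=1}^Mh_jX_j+Z_1,\qquad
Y_2=2^{b_0}g_0X_0+2^{b}\sum_{j=1}^Mg_jX_j+Z_2 .
\]
The \emph{strengths} $a_0,b_0,a,b$ are nonnegative integers. The \emph{fine gains} $h_j,g_j$ are nonzero reals, constant in time and known to everyone. The noise is i.i.d.\ standard Gaussian. This is the real model used in \cite{XU,FW2,CG}. With real gains, the complex-noise channel of \cite{FW} amounts to two uses of it.

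Alice maps a uniform message $W\in[1:2^{nR}]$ stochastically to $X_0^n$. The helpers send arbitrary random sequences, independent of each other and of $(W,X_0^n)$. All inputs satisfy $\EE\|X_j^n\|^2\le n$. The secrecy capacity $C$ is the supremum of the rates $R$ for which Bob's error probability and $I(W;Y_2^n)/n$ can be made to vanish.

Put $r_j=g_j/h_j$, $r=(r_0,\dots,r_M)$, $\rho_j=r_j/r_1$ and $\rho=(\rho_2,\dots,\rho_M)$. \emph{Throughout the paper we assume} the following two conditions, in which $P$ is any nonzero integer polynomial. For $M=1$ the requirements on $\rho$ are void.
\begin{itemize}
\item[(G1)] For $z\in\{r,\rho\}$ and every $k$ there is $K_k$ such that $|P(z)|\ge2^{-K_kw}$ whenever $w\ge1$ and $P$ has degree at most $k$ and height at most $2^w$.
\item[(G2)] There is $K_*$ such that $|P(\rho)|\ge2^{-K_*k^M}$ whenever $k\ge1$ and $P$ has degree at most $k$ and height at most $2^k$.
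\end{itemize}
Both hold for Lebesgue almost all fine gains. For (G1), the set $\{|P|\le\epsilon\}$ has measure $O(\epsilon^\theta)$ in a bounded box, uniformly in $P$ of degree at most $k$, with some $\theta>0$. This follows by induction on the number of variables: where the leading coefficient in the last variable exceeds $\sqrt\epsilon$ in modulus, that variable must be within $\epsilon^{1/(2k)}$ of a root. For fixed $k$ there are $2^{O(w)}$ polynomials, so the Borel--Cantelli lemma applies.

Condition (G2) follows from the case $d=M-1$ of Mikhailov's theorem \cite{Mikh}. It states that for almost every $z\in\mathbb R^d$ there is $K>0$ with $\ln|P(z)|>-K\,t(P)^{d+1}$ for all nonconstant integer polynomials $P$, where $t(P)$ is the total degree plus the natural logarithm of the height.

Some gains must be excluded, since $C=0$ when Bob and Eve have the same channel.

\section{The Bit-Level Approximation}

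Let $U_j$ be the signal of transmitter $j$ as received by Bob, and put $\ell=(b-b_0)-(a-a_0)$. After multiplying $Y_2$ by $2^{a-b}$, the channel reads
\[
Y_1=U_0+\sum_{j\ge1}U_j+Z_1,\qquad
Y_2=2^{-\ell}r_0U_0+\sum_{j\ge1}r_jU_j+2^{a-b}Z_2 .
\]
We call the amplitude $2^t$ level $t$. Relative to the helpers, Alice is $\ell$ levels lower at Eve than at Bob. Define
\begin{gather*}
p=(a_0-b_0)^+,\qquad c=a_0-(b_0-b)^+,\qquad q=\max\{p,\ell\},\qquad m=c-q,\\
u=(\min\{a-a_0,\,b-b_0\})^+,\qquad E=(M-1)u .
\end{gather*}
Alice's lowest $p$ levels are hidden by Eve's noise, and the helpers can reach her levels up to $c$. Gaussian jamming that stays below Bob's noise leaves $m^+$ of these levels exposed. The helpers exceed Alice by $u$ levels at both receivers. The approximation is
\begin{equation}\label{F}
F=\max\{p,\;c-s(E)\},\qquad
s(x)=\max\Big\{0,\;\frac{m-x-M(-\ell)^+}{M+1},\;\frac{\min\{\ell,m\}-x}{M}\Big\}.
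\end{equation}
We also use two levels at Eve,
\[
y=c-\ell=\min\{a,a_0-\ell\},\qquad e_0=q-\ell=y-m=\max\{0,-\ell,a-b\}.
\]
The definitions give
\begin{equation}\label{u}
u=a-y\ \text{ if }\ell\le0,\qquad u=(a-c)^+\ \text{ if }\ell>0 .
\end{equation}

Bit-levels of a general signal are measured as follows. For a random vector $A\in\mathbb R^n$ with finite second moment and an independent standard Gaussian vector $Z$, let
\[
\cI_A(t)=\tfrac1nI(A;A+2^tZ)=\tfrac1n\big(\hh(A+2^tZ)-\hh(Z)\big)-t .
\]

\begin{lemma}\label{basic}
Let $x\le t$.
\begin{enumerate}
\item[(a)] $0\le\cI_A(x)-\cI_A(t)\le t-x$, and $\cI_{\lambda A}(t)=\cI_A(t-\log|\lambda|)$ for $\lambda\ne0$.
\item[(b)] If $\EE\|A\|^2\le n4^v$, then $\cI_A(t)\le(v-t)^++\frac12$.
\item[(c)] $\cI_{A+B}(t)\le\cI_A(t)+\cI_B(t)+1$.
\item[(d)] If $A,B$ are independent, then $\cI_{A+B}-\cI_A$ is nonnegative and nonincreasing. In particular,
\begin{equation}\label{splice}
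\cI_{A+B}(x)\ge\cI_A(x)-\cI_A(t)+\cI_B(t).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Adding noise lowers mutual information and raises differential entropy. Together with scaling, this gives (a). Part (b) is the Gaussian capacity bound. For (c), split the noise into two independent parts of equal variance, observe $A$ and $B$ separately, and use (a). The difference in (d) equals $I(B;A+B+2^tZ)/n$, so data processing applies.
\end{proof}

\subsection{Achievable Scheme}

The jamming signals will be projections of discrete random vectors. Let $\xi$ be a random vector with finitely many values and $\xi'$ an independent copy. We say that $\xi$ has \emph{blocks} $(t_i,H_i)$, where $H_i\ge0$, with \emph{loss} $K\ge0$ if for every integer $e$
\[
\Pr\{\|\xi-\xi'\|_\infty\le2^e\}\le2^{K-\sum_i\min\{2(t_i-e)^+,\,H_i\}} .
\]
Concatenating independent vectors joins their lists of blocks and adds their losses. We verify the condition by \emph{freeing bits}. Suppose $\xi$ is a function of independent fair bits, and we fix all but $B$ of them. If the $2^B$ remaining values are always more than $2^{e+1}$ apart, then the probability above is at most $2^{-B}$.

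\begin{lemma}\label{proj}
Let $\xi$ have at most three blocks with loss $K$, and put $\phi(e)=e+\sum_i\min\{2(t_i-e)^+,H_i\}$. Let the entries of $\omega$ be independent and uniform on $[0,1]$. For every integer $x$,
\[
\EE_\omega\,\cI_{\omega\cdot\xi}(x)\ge\min_{e\ge x}\phi(e)-x-K-O(1),
\]
where $\cI_{\omega\cdot\xi}$ is computed for fixed $\omega$ and the constant is absolute.
\end{lemma}
\begin{proof}
A density $\pi$ has differential entropy at least $-\log\int\pi^2$. Hence $\cI_{\omega\cdot\xi}(x)\ge-\log\EE_{\xi,\xi'}\chi-O(1)$, where $\chi=\exp(-(\omega\cdot(\xi-\xi'))^2/4^{x+1})$. Put $D=\|\xi-\xi'\|_\infty$ and integrate over the entry of $\omega$ at which this maximum is attained. We obtain
\[
\EE_\omega\chi\le\min\{1,2^{x+2}/D\}\le8\sum_{e\ge x}2^{x-e}\,\mathbf 1\{D\le2^e\}.
\]
Thus $\EE\chi\le2^{K+x+3}\sum_{e\ge x}2^{-\phi(e)}$. The function $\phi$ has at most seven linear pieces, and each slope is an odd integer. The sum is therefore at most $14\cdot2^{-\min_{e\ge x}\phi(e)}$. Jensen's inequality completes the proof.
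\end{proof}

\begin{theorem}\label{t1}
Assume (G1). If $\ell\le0$ or $E=0$, then $C\ge F-O(1)$.
\end{theorem}
\begin{proof}
Silent helpers give the rate $p-O(1)$ \cite{LH}, so we may assume $c>p$.

\subsubsection{Signals}
All jamming is i.i.d.\ over time. Each $U_j$, $0\le j\le M$, is the sum of a private standard Gaussian variable and of independent layers described below. Alice also adds an independent $V\sim\mathcal N(0,4^c)$, which carries the codeword. The rate $I(V;Y_1)-I(V;Y_2)$ is achievable \cite{CK}.

The second moments will be $O(4^{a_0})$ for Alice and $O(4^a)$ for the helpers. A common constant factor restores the power constraints, and by Lemma \ref{basic}(a) it costs $O(1)$ bits. The total Gaussian noise is at level $O(1)$ at Bob and $e_0+O(1)$ at Eve. Let $T_1$ and $T_2$ be the sums of all layers at Bob and at Eve. By \eqref{splice} and Lemma \ref{basic}(b),
\begin{align}
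I(V;Y_1)&\ge\cI_{V+T_1}(0)-\cI_{T_1}(0)-O(1)\ge c+\cI_{T_1}(c)-H(T_1)-O(1),\label{bob}\\
I(V;Y_2)&\le(t-e_0)^+-\cI_{T_2}(e_0)+O(1)\qquad\text{if }t\ge y\text{ and }|T_2|=O(2^t).\label{eve}
\end{align}
The layers contain public weights, drawn independently and uniformly from $[0,1]$. We bound the rate averaged over the weights. Some fixed choice is then at least as good.

\subsubsection{Plain layers}
A \emph{plain layer} has an integer top $t$ and a size $\sigma\ge0$. Let $G$ be a large constant and $w=\lceil\sigma/G\rceil$. Each participant $j$ contributes $2^t\sum_{i=1}^G\omega_i\eta_{ji}$, where the symbols $\eta_{ji}$ are independent and uniform on $2^{-w}\{0,\dots,2^w-1\}$. The participants use the same weights. Their sum at Bob thus has entropy at most $G(w+\log(M+1))=\sigma+O(1)$.

If everyone participates, Eve receives $\omega\cdot\xi$ with
\[
\xi_i=2^t\sum_{j\ge1}r_j\eta_{ji}+2^{t-\ell}r_0\eta_{0i}.
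\]
We claim that $\xi$ has blocks $(t,M\sigma)$ and $(t-\ell,\sigma)$ with loss $O(1)$.

Put $t_1=t$, $t_2=t-\ell$ and $\beta_v=\min\{w,\lfloor(t_v-e)^+/K\rfloor\}$ for a constant $K$. Free the leading $\beta_1$ bits of every helper symbol and the leading $\beta_2$ bits of every symbol of Alice. If two settings differ in a symbol with index $i$, the values of $\xi_i$ differ by $D_1+D_2$, where
\[
D_1=2^{t_1-\beta_1}\sum_{j\ge1}r_jn_j,\qquad D_2=2^{t_2-\beta_2}r_0n_0 .
\]
The integers $n_j$ are not all zero, $|n_0|<2^{\beta_2}$, and $|n_j|<2^{\beta_1}$ for $j\ge1$.

Among the terms whose integers do not all vanish, let $D_v$ have the larger $t_v$. Then $\beta_v\ge1$, and $|D_v|\ge2^{t_v-O(\beta_v)}$ by (G1). Suppose that the other term satisfies $|D_{v'}|>|D_v|/2$. Since $|D_{v'}|=O(2^{t_{v'}})$, we get $0\le t_v-t_{v'}=O(\beta_v)$ and $\beta_{v'}\le\beta_v$. Then $D_1+D_2$ is $2^{t_{v'}-\beta_v}$ times a nontrivial integer combination of $r_0,\dots,r_M$ of height $2^{O(\beta_v)}$, and (G1) applies again.

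In either case $|D_1+D_2|\ge2^{t_v-O(\beta_v)}$, with a constant independent of $K$ and $G$. This exceeds $2^{e+1}$ if $K$ is large. We have freed $G(M\beta_1+\beta_2)$ bits, so any $G\ge2K$ proves the claim. The same argument gives the single block $(t,M\sigma)$ if Alice does not participate, and the block $(t,\sigma)$ for the vector $(2^t\eta_{1i})_i$ of helper $1$ alone.

\subsubsection{Achievable rate}
Let $s=s(E)$. All transmitters send a plain layer with top $\min\{c,y\}$ and size $s$, which we call the shared layer. Note that if a minimum in $\phi$ is attained by its first argument, then $e$ plus that term is at least $t_i$.

Suppose $\ell\le0$. The helpers add a plain layer with top $a$ and size $a-c\ge0$. Then $H(T_1)\le s+a-c+O(1)$. Lemma \ref{proj} for helper $1$'s part of this layer, together with Lemma \ref{basic}(d), gives $\EE\,\cI_{T_1}(c)\ge a-c-O(1)$. So \eqref{bob} is at least $c-s-O(1)$ on average.

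At Eve the blocks are $(a,M(a-c))$, $(c,Ms)$ and $(y,s)$, with $y\ge c$. If any minimum in $\phi$ is attained by its first argument, then $\phi(e)\ge\min\{a,c+M(a-c)\}=a$. Otherwise, for $e\ge e_0$, we use $a-c=u-\ell$ from \eqref{u} to get
\[
\phi(e)\ge y-m+M(u-\ell)+(M+1)s\ge y+Mu-E=a .
\]
By Lemma \ref{proj}, the average of \eqref{eve} with $t=a$ is $O(1)$.

Suppose $\ell>0$ and $E=0$. We use only the shared layer, so \eqref{bob} is at least $c-s-O(1)$. For later use we allow a third block at Eve. For every $x\ge0$,
\begin{equation}\label{cover}
\text{the blocks }(y,Ms(x)),\ (y,x),\ (y-\ell,s(x))\text{ give }\phi(e)\ge y\text{ for all }e\ge e_0 .
\end{equation}
This is clear if one of the first two minima is attained by its first argument. If only the third is, then $\phi(e)\ge\max\{e_0,y-\ell\}+Ms(x)+x\ge y$. If none is, then $\phi(e)\ge y-m+(M+1)s(x)+x\ge y$. Taking $x=0$ shows that the average of \eqref{eve} with $t=y$ is $O(1)$.
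\end{proof}

\subsection{Converse}

\begin{theorem}\label{t2}
For all nonzero fine gains and all strengths, $C\le F+O(1)$.
\end{theorem}
\begin{proof}
Take a sufficiently long code for an achievable rate $R$. All signals are now vectors in $\mathbb R^n$. Put $J=\sum_{j\ge1}U_j$ and $\bar J=\sum_{j\ge1}r_jU_j$, and write $f=\cI_J$, $\bar f=\cI_{\bar J}$, $f_j=\cI_{U_j}$. We first show that
\begin{equation}\label{cut}
R\le\tau-f(0)+f(\tau)+\bar f(\tau-\ell)-\bar f(y)+O(1)\qquad(p\le\tau\le a_0).
\end{equation}

Let $S=U_0+2^\tau\max\{1,|r_0|^{-1}\}Z$ with fresh noise $Z$, and let $Y'=2^{-\ell}r_0S+\bar J$. Since $\tau-\ell\ge a-b$, the signal $Y'$ is distributed as a noisier version of $Y_2$. Fano's inequality, secrecy and the Markov chain $W-U_0-S-Y'$ give
\begin{align*}
nR-o(n)&\le I(W;Y_1|S)+I(W;S)-I(W;Y')\\
&\le I(U_0;Y_1|S)+I(U_0;S)-I(U_0;Y').
\end{align*}
The first term is at most $\hh(Y_1-S)-\hh(J+Z_1)=n(\tau+f(\tau)-f(0)+O(1))$. With $B=2^{-\ell}r_0U_0$, the other two equal
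\[
n\big(\cI_B(\tau-\ell)-\cI_{B+\bar J}(\tau-\ell)+\bar f(\tau-\ell)+O(1)\big).
\]
Apply \eqref{splice} at level $a_0-\ell$, where $\cI_B=O(1)$. This bounds the last display by $n(\bar f(\tau-\ell)-\bar f(a_0-\ell)+O(1))$. Either $y=a_0-\ell$, or $y=a$ and $\bar f(y)=O(1)$. This proves \eqref{cut}.

If $c\le p$, then $\tau=p$ gives $R\le p+O(1)$. Otherwise $\tau=c$ gives
\begin{equation}\label{c1}
R\le c-\sigma+O(1),\qquad\sigma=f(0)-f(c)\ge0 .
\end{equation}
This suffices if $m\le0$, so let $m>0$. Then $0\le e_0<y$. For any helper $i$, define
\begin{equation}\label{Gamma}
\Gamma=\big[\bar f(y)-f_i(y)\big]+\sum_{j\ge1,\,j\ne i}\big[f(y)-f_j(y)\big].
\end{equation}
The value does not depend on $i$, and each bracket is at least $-O(1)$ by Lemma \ref{basic}. The same lemma gives
\[
\bar f(e_0)\le\sum_{j\ge1}f_j(e_0)+O(1)\le\sum_{j\ge1}f_j(y)+M\big(f(0)-f(y)\big)+O(1).
\]
Hence \eqref{cut} with $\tau=q$ yields
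\begin{equation}\label{c2}
R\le q+(M-1)f(0)+f(q)-f(y)-\Gamma+O(1).
\end{equation}

If $\ell\le0$, we use $f(q)\le f(0)$, $f(c)-f(y)\le-\ell$ and $f(y)\le u+O(1)$. Then \eqref{c2} gives $R\le q+M\sigma-M\ell+E+O(1)$. Adding $M$ times \eqref{c1} gives $R\le c-(m-E+M\ell)/(M+1)+O(1)$. The last entry in $s(E)$ is nonpositive, so this case is complete.

If $\ell>0$, put
\[
\eta=f(y)-f(c)\in[0,\sigma],\qquad\Lambda=\Gamma+(M-1)(u-f(c)).
\]
By \eqref{u} we have $f(c)\le u+O(1)$, so $\Lambda\ge-O(1)$. Also $f(q)-f(y)$ is at most $(y-q)^+=(m-\ell)^+$ and at most $\sigma-\eta$. Thus \eqref{c2} becomes
\[
R\le q+(M-1)\sigma+E+\min\{(m-\ell)^+,\sigma-\eta\}-\Lambda+O(1).
\]
Adding $M$ times, or $M-1$ times, the bound \eqref{c1} gives
\begin{align}
R&\le c-\frac{m-E}{M+1}-\frac{\Lambda+\eta}{M+1}+O(1),\label{c3}\\
R&\le c-\frac{\min\{\ell,m\}-E}{M}-\frac{\Lambda}{M}+O(1).\label{c4}
\end{align}
Together with \eqref{c1}, these prove the theorem.
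\end{proof}

\section{The Gaussian Wiretap Channel with Dominant Helpers}

It remains to treat $\ell>0$ and $E>0$. Here $M\ge2$, $c=a_0$ and $a=c+u$. The helpers can use their top $u$ levels without disturbing Bob. At Eve, however, these levels are separated from Alice's signal by a gap of $\ell$ levels. Aligning the top levels at Eve lets almost $(M-1)u$ bits of their randomness act below the gap. We show that this alignment has a cost and determine its order.

\subsection{Achievable Scheme}

\begin{theorem}\label{t3}
Assume (G1) and (G2), and let $\ell>0$ and $E>0$. Then
\[
C\ge F-O(u^{1-1/M}).
\]
If also $E\ge(1+\epsilon)m$ for some $\epsilon>0$, then $C\ge F-O(1)$, with a constant that may depend on $\epsilon$.
\end{theorem}
\begin{proof}
As before we may assume $c>p$. We keep the framework of Theorem \ref{t1} and add one layer.

\subsubsection{The aligned layer}
Put $d=M-1$ and $N=L(k+1)^d$, where $L$ is a large constant integer. We use one of two choices of $k$ and $w$:
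\begin{itemize}
\item[(A)] $k=\lceil(u/L)^{1/M}\rceil$ and $w=k+1$;
\item[(B)] $k=\lceil d(1+\epsilon)/\epsilon\rceil$ and $w=\max\{k+1,\lceil u/N\rceil\}$.
\end{itemize}
Under (B), all constants, including $L$, may depend on $\epsilon$. In both cases $u\le Nw\le u+O(N)$.

Helper $j$ draws a tuple $P_j=(P_{j1},\dots,P_{jL})$ of polynomials in the variables $z_2,\dots,z_M$. Their degree is at most $k$ for $j=1$ and at most $k-1$ for $j\ge2$. All coefficients are independent and uniform on $2^{-w}\{0,\dots,2^w-1\}$. For a tuple $Q=(Q_1,\dots,Q_L)$ of degree at most $k$, define the linear maps
\[
\Phi(Q)=2^{a'}\sum_i\omega_iQ_i(\rho),\qquad
\Psi(Q)=2^{y'}\sum_{i,\alpha}\omega_{i\alpha}\,[z^\alpha]Q_i ,
\]
where $[z^\alpha]$ extracts a coefficient. Take $y'=y-\lceil\log N\rceil$ and an integer $a'=a-O(k)$ with $a'\le a$, so that $|\Psi|\le2^y$ and $|\Phi|\le2^a$ when all coefficients lie in $[0,1]$. Helper $j$ contributes $\Phi(P_j)+\Psi(P_j)$. In addition, everyone sends the shared layer with top $y$ and size $s(x)$, where
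\[
x=dLk^dw\ge E(1-d/k).
\]

\subsubsection{Rate at the legitimate receiver}
At Bob the aligned layer is a function of $\sum_jP_j$. Therefore
\[
H(T_1)\le s(x)+N(w+\log M)+O(1)\le s(x)+u+O(N).
\]
We next show that $\xi=(2^{a'}P_{1i}(\rho))_i$ has the block $(a',u)$ with loss $L$.

For $1\le\beta\le w$, free the leading $\beta$ bits of the coefficients whose exponents are all below $\min\{\beta,k+1\}$. This frees $B_\beta=\beta\min\{\beta,k+1\}^d$ bits in each polynomial. Distinct settings of these bits give values of $\xi_i$ that differ by $2^{a'-\beta}P(\rho)$. Here $P$ is a nonzero integer polynomial of degree below $\min\{\beta,k+1\}$ and height below $2^\beta$. By (G2) under (A), and by (G1) under (B), the modulus of this difference exceeds $2^{a'+1-KB_\beta}$, where $K$ does not depend on $L$.

Given $e$, use the largest $\beta$ with $KB_\beta\le a'-e$, and free nothing if there is none. We have $B_1=1$, $B_{\beta+1}\le2^MB_\beta$ and $LB_w\ge u$. So for $L\ge2^{M+1}K$ at least $\min\{2(a'-e)^+,u\}-L$ bits are freed, as required.

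Lemma \ref{proj} now gives $\EE\,\cI_{\Phi(P_1)}(c)\ge u-O(N)$. Since $|\Psi(P_1)|\le2^c$, parts (b)--(d) of Lemma \ref{basic} give the same bound for $\EE\,\cI_{T_1}(c)$. By \eqref{bob},
\begin{equation}\label{bob2}
\EE\,I(V;Y_1)\ge c-s(x)-O(N).
\end{equation}

\subsubsection{Leakage}
Let $Q=P_1+\sum_{j\ge2}z_jP_j$, which has degree at most $k$. Since $r_j=r_1\rho_j$, the aligned layer reaches Eve as
\[
r_1\Phi(Q)+r_1\Psi(Q)+\sum_{j\ge2}\big(r_j\Psi(P_j)-r_1\Psi(z_jP_j)\big).
\]
Call the last sum the \emph{mask}. Its modulus is $O(2^y)$. The signal $\tilde Y_2=Y_2-r_1\Phi(Q)-r_1\Psi(Q)$ does not involve $P_1$. Hence
\[
I(V;Y_2)-I(V;\tilde Y_2)\le I(V,\tilde Y_2;Q)\le I(P_2,\dots,P_M;Q)=H(Q)-H(P_1)\le N\log M .
\]

The mask is the projection, with weights $\omega_{i\alpha}$, of the vector with entries
\[
2^{y'}\sum_{j\ge2}\big(r_j[z^\alpha]P_{ji}-r_1[z^\alpha](z_jP_{ji})\big).
\]
Free the leading $\beta=\min\{w,\lfloor(y'-e)^+/K'\rfloor\}$ bits of all $dLk^d$ coefficients of $P_2,\dots,P_M$. Suppose two settings differ in $[z^\alpha]P_{ji}$. Then entry $(i,\alpha)$ changes by $2^{y'-\beta}$ times an integer combination of $r_1,\dots,r_M$ of height at most $M2^\beta$, in which $r_j$ has a nonzero coefficient. By (G1) the change exceeds $2^{e+1}$ in modulus for a large constant $K'$ independent of $L$. For $L\ge2K'$, the vector therefore has the block $(y,x)$ with loss $O(N)$.

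Together with the shared layer we obtain the three blocks in \eqref{cover}. Lemma \ref{proj} and \eqref{eve}, applied to $\tilde Y_2$ with $t=y$, give $\EE\,I(V;Y_2)=O(N)$.

\subsubsection{Achievable rate}
With \eqref{bob2} we get $C\ge c-s(x)-O(N)$. Under (A), $s(x)\le s(E)+Ed/k$, and both $E/k$ and $N$ are $O(u^{1-1/M})$. Under (B), $x\ge E/(1+\epsilon)\ge m$, so $s(x)=0$, and $N=O(1)$.
\end{proof}

\subsection{Converse}

A code with rate close to $F$ forces the law of a helper's signal to be almost unchanged, in the sense of entropy, by multiplication with each $\rho_j$. We show that this property passes to integer polynomials in $\rho$, at a cost that is only linear in the degree and the logarithm of the height. Some of these polynomials have very small values. Multiplying by such a value moves the helper's top levels into the gap, which limits how close the rate can be to $F$.

Let $X\in\mathbb R^n$ be the sum of a vector with finite second moment and independent nondegenerate Gaussian noise. For a real matrix $\mathbf A$, define
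\[
\Delta(\mathbf A)=\tfrac1n\big(\hh(\mathbf A\mathbf X'-\mathbf X)-\hh(\mathbf X)\big)=\tfrac1nI(\mathbf X';\mathbf A\mathbf X'-\mathbf X),
\]
where $\mathbf X$ and $\mathbf X'$ are columns of suitable lengths whose entries are independent copies of $X$. Scalars count as $1\times1$ matrices. For independent $A,B,D$, data processing gives $I(A;A+B+D)\le I(A;A+D)$, that is,
\begin{equation}\label{sub}
\hh(A+B+D)+\hh(D)\le\hh(A+D)+\hh(B+D).
\end{equation}

\begin{lemma}\label{dilate}
Suppose that $\Delta(-1)$ and all $\Delta(\rho_j)$ and $\Delta(1/\rho_j)$ are at most $\gamma$. Let $k=v^3$ for a positive integer $v$. Every integer polynomial $P$ of degree below $k$ and height below $2^k$ satisfies
\[
\Delta(P(\rho))=O(k\gamma),
\]
where the constant depends only on $M$.
\end{lemma}
\begin{proof}
We use four properties of $\Delta$.
\begin{enumerate}
\item[(i)] $\Delta(\mathbf{AB})\le\Delta(\mathbf A)+\Delta(\mathbf B)$. Indeed, let $\mathbf X''$ be a further independent column. Then $\mathbf{AB}\mathbf X'-\mathbf X$ is a function of the pair $(\mathbf B\mathbf X'-\mathbf X'',\,\mathbf A\mathbf X''-\mathbf X)$. The entropy of the pair is at most the sum of its two entropies, and given $\mathbf X'$ it equals $\hh(\mathbf X'')+\hh(\mathbf X)$.
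\item[(ii)] $\Delta(\mathbf A)\le\sum_{i,j}\Delta(A_{ij})$, and $\Delta(0)=0$. Use subadditivity of entropy over the rows and \eqref{sub} within each row.
\item[(iii)] $\Delta(\mathbf A^{-1})=\Delta(\mathbf A)-\log|\det\mathbf A|$, by a change of variables. In particular, $\Delta(\mathbf A^{-1})\le\Delta(\mathbf A)$ for a nonsingular integer matrix.
\item[(iv)] If $\mathbf A$ has a lower triangular $N'\times N'$ submatrix with constant diagonal $\lambda$, then $\Delta(\mathbf A)\ge N'\Delta(\lambda)$. Deleting rows or columns does not increase $\Delta$, by data processing and conditioning. For the submatrix, apply the chain rule and condition each row on all earlier entries of $\mathbf X$ and $\mathbf X'$.
\end{enumerate}
By (i), $\Delta(1)\le2\gamma$. Writing $\lambda+\lambda'$ as the row $(1,1)$ times the column $(\lambda,\lambda')^{\mathsf T}$ gives $\Delta(\lambda+\lambda')\le\Delta(\lambda)+\Delta(\lambda')+4\gamma$. Thus $\Delta(1/2)\le\Delta(2)\le8\gamma$. Repeated doubling and adding then gives
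\begin{equation}\label{int}
\Delta(i)=O(\gamma\log(2|i|))\qquad\text{for every integer }i\ne0 .
\end{equation}

Expand the moduli of the coefficients of $P$ in binary. Then expand every exponent of $2,\rho_2,\dots,\rho_M$ in base $v$. This gives $P(\rho)=\tilde P(\zeta)$, where $\zeta$ lists the $3M$ numbers $\tau,\tau^v,\tau^{v^2}$ for $\tau=2,\rho_2,\dots,\rho_M$. The polynomial $\tilde P$ has degree below $v$ and coefficients in $\{0,\pm1\}$.

Consider the real polynomials $\psi(z)$ in $3M$ variables of degree below $2v$, with the monomial basis. This space has dimension $N=(2v)^{3M}$. Define four $N\times N$ matrices:
\begin{itemize}
\item $\mathbf S$ maps $\psi(z)$ to $\psi(z_1+1,\dots,z_{3M}+1)$;
\item $\mathbf D$ maps $\psi(z)$ to $\psi(\zeta_1z_1,\dots,\zeta_{3M}z_{3M})$;
\item $\mathbf W$ maps $\psi$ to its values on the grid $\{0,\dots,2v-1\}^{3M}$;
\item $\mathbf T$ is diagonal and holds the values of $\tilde P$ on that grid.
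\end{itemize}
Each of $\mathbf S$ and $\mathbf W$ is a product of $3M$ nonsingular integer matrices, one for each variable. Each factor has at most $2v$ nonzero entries per row, of modulus at most $(2v)^{2v}$. By (i)--(iii) and \eqref{int}, the matrices $\mathbf S^{\pm1}$ and $\mathbf W^{\pm1}$ have $\Delta=O(N\gamma v^2\log(2v))=O(Nk\gamma)$. The same bound holds for $\mathbf T$, whose entries are integers with $O(v\log(2v))$ bits. It also holds for $\mathbf D^{\pm1}$, which are diagonal with entries that are products of $O(k)$ factors $2^{\pm1}$ and $\rho_j^{\pm1}$. Consequently
\[
\mathbf A=\mathbf S\mathbf D\,(\mathbf W^{-1}\mathbf T\mathbf W)\,\mathbf D^{-1}\mathbf S^{-1}
\qquad\text{satisfies}\qquad\Delta(\mathbf A)=O(Nk\gamma).
\]

On polynomials of degree below $v$, the matrix $\mathbf W^{-1}\mathbf T\mathbf W$ acts as multiplication by $\tilde P$, since the product is determined by its values on the grid. The substitutions preserve degrees. So on these polynomials $\mathbf A$ acts as multiplication by
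\[
\tilde P\big(\zeta_1(z_1+1),\dots,\zeta_{3M}(z_{3M}+1)\big),
\]
whose constant term is $P(\rho)$. Order the monomials of degree below $v$ by total degree. The corresponding submatrix of $\mathbf A$ is lower triangular with diagonal $P(\rho)$. By (iv), $v^{3M}\Delta(P(\rho))=O(Nk\gamma)$, and $N/v^{3M}=8^M$.
\end{proof}

\begin{theorem}\label{t4}
Assume (G2). There is a constant $\kappa>0$ such that, whenever $\ell>0$ and $0<E\le m$,
\[
C\le F-\kappa\min\{u,\ell\}^{1-1/M}+O(1).
\]
\end{theorem}
\begin{proof}
By Theorem \ref{t2} we may assume that $\min\{u,\ell\}$ exceeds a large constant. Keep the code and the notation from the proof of that theorem, and put $\gamma=\max\{1,F-R\}$. It suffices to show that $\min\{u,\ell\}^{1-1/M}=O(\gamma)$.

\subsubsection{Structure of the code}
Since $E\le m$, we have $F=c-s(E)$, and $s(E)$ equals one of the two fractions in \eqref{F}. If it is the first, then \eqref{c3} gives $\Lambda+\eta\le O(\gamma)$. If it is the second, then \eqref{c4} gives $\Lambda\le O(\gamma)$, and \eqref{c1} gives $\eta\le\sigma\le\ell/M+O(\gamma)$. In both cases
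\begin{equation}\label{s1}
\Gamma\le O(\gamma),\qquad f(c)\ge u-O(\gamma),\qquad f(y)-f(c)\le\ell/2+O(\gamma).
\end{equation}
Every bracket in \eqref{Gamma} is therefore $O(\gamma)$, for every choice of $i$. Since $M\ge2$, parts (a) and (d) of Lemma \ref{basic} give
\begin{equation}\label{s2}
f(t)-f_j(t)\le O(\gamma),\qquad\bar f(t)-f_j(t)\le O(\gamma)\qquad(t\ge y,\ 1\le j\le M).
\end{equation}

Fix any $t\ge y$. Let $\tilde U_j$ be $U_j$ plus independent Gaussian noise of variance $4^t$ per coordinate, and define $\Delta$ with $X=\tilde U_1$. Let $j\ge2$ and $\lambda\in\{1,\rho_j\}$. Adding $\lambda\tilde U_j$ and applying \eqref{sub} gives
\[
n\Delta(-\lambda)\le\big[\hh(\tilde U_1+\lambda\tilde U_j)-\hh(\tilde U_1)\big]+\big[\hh(\tilde U_1+\tilde U_j)-\hh(\tilde U_j)\big].
\]
By Lemma \ref{basic}, $\cI_{U_1+U_j}\le f$ and $\cI_{U_1+\rho_jU_j}\le\bar f+O(1)$. So both brackets are $O(n\gamma)$ by \eqref{s2}. Properties (i) and (iii) now show that the hypothesis of Lemma \ref{dilate} holds with $O(\gamma)$ in place of $\gamma$, uniformly in $t\ge y$.

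\subsubsection{A small polynomial value}
Let $k$ be the largest cube with $3K_*k^M\le\min\{u,\ell\}$. There are $2^{k^M}$ polynomials in $M-1$ variables with degree below $k$ and coefficients in $\{0,\dots,2^k-1\}$. Their values at $\rho$ lie in an interval of length $2^{O(k)}$. Hence two of them have a nonzero difference $P$ with $|P(\rho)|\le2^{O(k)-k^M}$. Put $\lambda=P(\rho)$ and $\mu=\log(1/|\lambda|)$. Since $k$ is large and $M\ge2$, condition (G2) gives
\[
k^M/2\le\mu\le K_*k^M\le\min\{u,\ell\}/3 .
\]

\subsubsection{Comparison}
The interval $[y,c]$ has length $\ell$, so it contains $\lfloor\ell/\mu\rfloor\ge2\ell/(3\mu)$ nonoverlapping intervals of length $\mu$. By \eqref{s1} and Lemma \ref{basic}(d), one of them, $[t,t+\mu]$, satisfies
\[
f_1(t)-f_1(t+\mu)\le f(t)-f(t+\mu)\le\tfrac34\mu+O(\gamma).
\]
Use this $t$ in the definition of $\Delta$. By \eqref{s1} and \eqref{s2}, $f_1(c)\ge u-O(\gamma)$. The power constraint gives $f_1(c+\mu)\le u-\mu+O(1)$. Let $U_1'$ be an independent copy of $U_1$. Removing the noise from the dilated copy and applying \eqref{splice} at level $c$ yields
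\[
\Delta(\lambda)\ge\cI_{\lambda U_1'-U_1}(t)-f_1(t)
\ge f_1(t+\mu)-f_1(c+\mu)+f_1(c)-f_1(t)\ge\frac\mu4-O(\gamma).
\]
Lemma \ref{dilate} gives $\Delta(\lambda)=O(k\gamma)$. Hence $k^{M-1}=O(\gamma)$. Since $k$ is at least a constant multiple of $\min\{u,\ell\}^{1/M}$, the theorem follows.
\end{proof}

\begin{corollary}\label{cor}
For almost all real fine gains the following holds. Fix nonnegative integers $(a_0,b_0,a,b)$, and compute $F,\ell,E,m$ from them. Let $C_\nu$ be the secrecy capacity at the strengths $\nu(a_0,b_0,a,b)$, so that $\nu=\frac12\log\mathrm{SNR}$ for a base $\mathrm{SNR}$. As $\nu\to\infty$ through the integers,
\[
C_\nu=\begin{cases}
F\nu-\Theta(\nu^{1-1/M})&\text{if }\ell>0\text{ and }0<E\le m,\\
F\nu+O(1)&\text{otherwise.}
\end{cases}
\]
The constants here may also depend on $(a_0,b_0,a,b)$.
\end{corollary}
\begin{proof}
The quantities $F,\ell,u,E,m$ scale linearly with $\nu$. The first case follows from Theorems \ref{t3} and \ref{t4}. In the second case the upper bound is Theorem \ref{t2}. The lower bound is Theorem \ref{t1} if $\ell\le0$ or $E=0$. Otherwise $E>m$, and the second part of Theorem \ref{t3} applies with an $\epsilon$ independent of $\nu$.
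\end{proof}

\section{Conclusions}

For almost all real fine gains, formula \eqref{F} gives the generalized s.d.o.f.\ of the wiretap channel with $M$ helpers of equal strength, and Corollary \ref{cor} gives the order of the remainder. When all four strengths agree, $F=Ma_0/(M+1)$, in agreement with \cite{XU}. For $M=1$, $a_0=b$ and $a=b_0$, it reproduces the curve of \cite{CG}, now with a constant gap. In the setting of \cite{FW}, where $M=1$ and $b=b_0$, we obtain for all strengths
\[
C=\min\Big\{a_0,\ \frac{\max\{a_0,a\}+q}{2},\ \max\{a,q\}\Big\}+O(1),\qquad q=(a_0-\min\{a,b_0\})^+ .
\]

With more helpers, counting bit-levels cannot reach this precision everywhere. For each $M\ge2$, the point $(a_0,b_0,a,b)=(2M,M,2M+1,2M+1)$ lies in the interior of the cone of Corollary \ref{cor}. Along its multiples, $C_\nu$ is not within a constant of any affine function of $\nu$. Hence no formula with finitely many linear pieces has a constant gap, even if it may depend on the fine gains.

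Our constants depend on the Diophantine properties of the gains and are not explicit. Theorems \ref{t3} and \ref{t4} match in order only when $u=O(\ell)$, as is the case along every fixed direction in the cone. We have not treated complex gains, gains in the exceptional null set, or helpers of different strengths.

\end{document}
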